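# Weak-to-Strong Generalization Can Be Perfect (Without a Capacity Gap)

Claude

*Autonomous unpublished manuscript*

## Abstract

Geng, Hansen and Li showed that a linear classifier almost always gains a little from finetuning on the labels of a weaker linear classifier, and conjectured a similar effect for learned representations. We determine the limiting learning curve for random pairs of two-layer networks of the same width on Gaussian data, with both layers trained by SGD on hard labels. The student keeps the features it shares with the teacher, discards its own errors, and inherits only the linear part of the teacher's error. Its 0/1 loss reaches a plateau $e_\infty$ with $\tan(\pi e_\infty)=\lambda\tan(\pi e_{\rm tea})$, where $e_{\rm tea}$ is the teacher's loss and $\lambda$ is the activation's linear coefficient. For even activations the plateau is at zero. Thus one 51%-accurate network can teach an identically distributed one to be 99.9% accurate, although no algorithm can improve on either network given its weights alone. Among the activations we study, improvement is inevitable exactly when it is perfect.

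## 1 Introduction

In weak-to-strong generalization, a pretrained student is finetuned on labels from a weaker teacher and ends up better than both the teacher and its former self [B+23]. Most explanations give the student a richer model class. Geng, Hansen and Li [GHL26] showed that this is unnecessary: in logistic regression, the student improves whenever the teacher beats chance and their errors are poorly correlated.

The linear effect is small and temporary. The student passes through a somewhat better classifier and then converges to the teacher. Accordingly, [GHL26] caution against expecting vanishing error in their setting, and they leave learned representations as a conjecture. This leaves open whether large gains need a capacity gap after all.

> *How much can a student gain from a weak teacher that it is able to imitate exactly?*

We show that it can gain everything, and we identify what decides whether it does. We keep the Gaussian data, hard labels, loss and algorithm of [GHL26], and add one hidden layer.

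**Definition 1.1 (SFT for two-layer networks).** Let $x\sim\mathcal N(0,I_d)$. A network with parameters $\Xi=(a_j,w_j)_{j\le m}$ computes
$$f_\Xi(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\hat w_j\cdot x),\qquad \hat w=w/|w|.$$
A teacher network $F$ supplies labels $y=\operatorname{sgn}F(x)\in\{\pm1\}$. Supervised finetuning (SFT) runs SGD on all of $\Xi$, with loss $\log(1+e^{-2yf_\Xi(x)})$, step size $\eta$, and fresh batches of size $B$. We write $f_n$ for the student after $n$ steps. Given a ground truth $f^*$, put $\mathcal L_{0/1}(f)=\mathbb P[\operatorname{sgn}f\ne\operatorname{sgn}f^*]$.

**Definition 1.2 (Random student-teacher pairs).** Fix $\kappa\in(0,1)$, $p\in[\kappa,1]$, $\rho\in(0,1]$ and $\alpha>0$. Draw independent uniform unit vectors $u_j,v_j$ and uniform signs $b_j,b_j'$. Independently, each index $j$ is *shared*, *private* or *idle*, with probabilities $\kappa$, $p-\kappa$ and $1-p$. The ground truth and the teacher are
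$$f^*=\frac1{\sqrt m}\sum_{j\text{ shared}}b_j\sigma(u_j\cdot x),\qquad F=\frac1{\sqrt m}\sum_{j=1}^m b_j\sigma(u_j\cdot x).$$
The student starts from the following weights.

- If $j$ is shared, then $a_j=\alpha b_j$ and $w_j$ is the unit vector along $\rho u_j+\sqrt{1-\rho^2}\,v_j$.
- If $j$ is private, then $a_j=\alpha b_j'$ and $w_j=v_j$.
- If $j$ is idle, then $a_j=0$ and $w_j=v_j$.

So the teacher is the ground truth plus an independent error. The student has copies of the true features, noisy if $\rho<1$, plus an independent error of its own. For $\sigma(z)=z$, this is the random setting of [GHL26]. Write $e_{\rm tea}$ and $e_{\rm stu}$ for the limiting 0/1 losses of the teacher and the initial student.

**Theorem 1.3 (informal, see Theorems 2.3 and 2.4).** *Let $\sigma(z)=\lambda z+\varphi(z)$ be smooth, centered and of unit variance, with $\varphi$ even and $0\le\lambda<1$. Let $m$ be large and $d\ge\operatorname{poly}(m)$. Then with high probability, SFT with $d\cdot\operatorname{poly}(m)$ labels reaches a plateau whose 0/1 loss $e_\infty$ is given by*
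$$\tan(\pi e_\infty)=\lambda\,\tan(\pi e_{\rm tea}).$$

1. *If $\lambda=0$, the student's error vanishes, for every choice of $\kappa,p,\rho,\alpha$.*
2. *If $\lambda>0$ and $\rho=1$, every imperfect student improves on itself at some step.*
3. *If $\lambda>0$, there are ensembles with $\rho<1$ in which the student does not improve.*

**The activation.** After centering and scaling, our class contains GELU, SiLU and softplus. For GELU, $\lambda\approx0.85$. It also contains even activations such as $\cos$ and $\log\cosh$, for which $\lambda=0$. The plateau depends on neither the student's initial accuracy nor its confidence $\alpha$.

**Neither model knows the answer.** Take an even activation, $\rho=p=1$ and $\kappa=10^{-3}$. Up to scale, the student and teacher are independent and identically distributed given $f^*$, and both are about 51% accurate. No procedure with full access to one of them can do better (Proposition 2.5). The best linear combination of their outputs divides $\tan(\pi e_{\rm tea})$ by only $\sqrt2$, which gives 51.4%. SFT reaches 99.9%. If $\rho<1$, the recovery also requires feature learning, since no classifier on the student's initial features has vanishing error.

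**The mechanism.** To unlearn one of its own mistakes, the student only has to shrink an output weight, and this happens at a constant rate. To learn one of the teacher's mistakes, it has to find an unfamiliar direction in $\mathbb R^d$. The pull of a teacher neuron on an orthogonal student neuron is proportional to $\lambda^2$. So only the linear part of the teacher's error is visible to the student, and this part is copied almost at once. Shared neurons start with positive overlap and are pulled into alignment.

In a linear model, unlearning and being misled happen at comparable rates. A hidden layer separates the two rates, and this is why the plateau requires no finely tuned stopping time.

### 1.1 Related Work

The closest work is [GHL26], from which we take the question, the training procedure, and the idea that the student gains by unlearning. Yao et al. [Y+26] also use a single model class, namely single-index models. Their bound has a floor set by the teacher's bias.

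For fixed features, large gains are known for wide random feature students [M+25, OP26, WCMM26]. Dong et al. [D+25] trace gains to a discrepancy between the two models' feature spaces. That idea, like co-training [BM98], is a precursor of our mechanism. In those settings the student's features are frozen. Here they all move, and the teacher lies in the student's class.

With feature learning, [OSY25] pair a linear teacher with a ReLU student, and [MH25] analyze one gradient step. Awano and Suzuki [AS26] show that a larger student, trained with a correlation loss on transformed labels, recovers a latent feature. Their guarantee on the target task does not go below the teacher's error. To our knowledge, no earlier result gives vanishing error for ordinary SFT between networks of the same architecture that are both near chance.

Our analysis also borrows from teacher-student dynamics. Symmetric trajectories and plateaus go back to [SS95], and the fast learning of low-degree components is studied in [BMZ25]. Decoupled neuron dynamics for even activations and square loss appear in [RNWL25]. See also [ZBG26] for extensive width and [BF26] for finetuning. We handle hard labels with the Malliavin–Stein method [C09, NP12], and our stability argument follows the relative energy method [Daf79].

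## 2 Technical Overview

### 2.1 Preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the $L^2$ norm of a function of $x$, and $Z$ for a standard Gaussian. Throughout, $\sigma(z)=\lambda z+\varphi(z)$ with $0\le\lambda<1$. We assume that $\varphi$ is even and $C^3$, that $\varphi',\varphi'',\varphi'''$ are bounded, and that $\mathbb E\varphi(Z)=0$ and $\mathbb E\sigma(Z)^2=1$.

For $\rho$-correlated standard Gaussians $Z,Z'$, let
$$k(\rho)=\mathbb E\varphi(Z)\varphi(Z'),\qquad K(\rho)=\mathbb E\sigma(Z)\sigma(Z')=\lambda^2\rho+k(\rho).$$
By Hermite expansion, $k$ is a series in $\rho^2,\rho^4,\dots$ with nonnegative coefficients. It is $C^2$ on $[-1,1]$, and $k(1)=1-\lambda^2$. The central limit theorem gives
$$e_{\rm tea}=\tfrac1\pi\arccos\sqrt\kappa,\qquad e_{\rm stu}=\tfrac1\pi\arccos\big(K(\rho)\sqrt{\kappa/p}\big).$$
In particular, the student is the stronger model exactly when $K(\rho)^2>p$.

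We split a network into linear and even parts, $f_\Xi=\theta(\Xi)\cdot x+g_\Xi$, where
$$\theta(\Xi)=\frac\lambda{\sqrt m}\sum_j a_j\hat w_j,\qquad g_\Xi=\frac1{\sqrt m}\sum_j a_j\varphi(\hat w_j\cdot x).$$
The initial student has parts $\theta_0$ and $g_0$. The teacher's linear coefficient is $\psi=\lambda m^{-1/2}\sum_j b_ju_j$. We write $\operatorname{Lin}$ for the $L^2$ projection onto linear functions.

We work in the regime
$$d\ge m^{15},\qquad \eta\le m^{-2},\qquad B\ge m^3\eta d,\tag{1}$$
and have not optimized the exponents. Step $n$ corresponds to time $t_n=n\eta/m$, so $O(Tm^4d)$ labels suffice to reach time $T$. "With high probability" means with probability tending to one as $m\to\infty$, uniformly over (1). Constants never depend on $m,d,\eta,B$.

### 2.2 The Limiting Dynamics

Let $\gamma_0=\sqrt{2/\pi}$ and $\gamma(s)=\mathbb E\operatorname{sech}^2(sZ)$. The function $\zeta(s)=s\gamma(s)=\mathbb E[Z\tanh(sZ)]$ increases from $0$ to $\gamma_0$ with positive derivative.

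**The fast phase.** While $\tau=n\eta$ is bounded, only the linear part of the student moves. Define $\tilde f_\tau=(X\theta_0+Y\psi)\cdot x+g_0$, where $X(0)=1$, $Y(0)=0$, and
$$X'=-\mu\gamma(s)X,\qquad Y'=\mu\big(\gamma_0-\gamma(s)Y\big).\tag{2}$$
Here $\mu=\lambda^2p\alpha^2$, and $s^2=\lambda^2(p\alpha^2X^2+2\kappa\rho\alpha XY+Y^2)+(1-\lambda^2)p\alpha^2$ is the limit of $\|\tilde f_\tau\|^2$.

**The slow phase.** Afterwards the linear part stays in equilibrium. If the even part has norm $\omega>0$, the total norm $s$ is determined by
$$s^2=\Big(\frac{\gamma_0\lambda}{\gamma(s)}\Big)^2+\omega^2,\quad\text{that is,}\quad \omega=s\sqrt{1-\gamma_0^2\lambda^2/\zeta(s)^2}.\tag{3}$$
On $\{\zeta(s)>\gamma_0\lambda\}$, the last expression increases from $0$ to $\infty$ with positive derivative. So $s$ is a smooth function of $\omega$, and we set $\Gamma(\omega)=\gamma(s)$.

The state consists of the shared amplitude $A_t$, the private amplitude $S_t$, and the overlap $\rho_t$. It starts from $(\alpha,\alpha,\rho)$ and follows
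$$\dot A=\gamma_0k(\rho_t)-\Gamma k(1)A,\qquad \dot S=-\Gamma k(1)S,\qquad \dot\rho_t=\gamma_0Ak'(\rho_t)(1-\rho_t^2),\tag{4}$$
where $\Gamma=\Gamma(\omega)$ and $\omega^2=k(1)\big(\kappa A^2+(p-\kappa)S^2\big)$. Let $\bar\Xi_t$ be the student of Definition 1.2 with overlap $\rho_t$, and with $A_t$ and $S_t$ in place of $\alpha$ on shared and private indices. Define
$$\bar f_t=\bar\theta_t\cdot x+g_{\bar\Xi_t},\qquad\bar\theta_t=(\gamma_0/\Gamma)\,\psi.$$
In general $\bar\theta_t\ne\theta(\bar\Xi_t)$. The real student makes up the difference by moving each neuron a distance $O(m^{-1/2})$.

**Lemma 2.1.** *The solution of (4) exists for all time, and $A,\omega,\Gamma$ stay in a compact subset of $(0,\infty)$. At an exponential rate, $S\to0$, $\rho_t\to1$, and $A$ and $\gamma_0/\Gamma$ tend to a common limit $A_\infty$.*

Consequently, $\bar f_t\to A_\infty\big(f^*+\operatorname{Lin}(F-f^*)\big)$.

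### 2.3 Optimization Guarantees

**Theorem 2.2 (Learning curve).** *Fix $T,\tau_1,\delta>0$. For large $m$ in regime (1), the following hold with probability at least $1-\delta$:*
$$\|f_n-\bar f_{t_n}\|\le C\big(e^{-cn\eta}+m^{-1/2}\big)\quad\text{for all }t_n\le T,$$
$$\|f_n-\tilde f_{n\eta}\|\le C'm^{-1/2}\quad\text{for all }n\eta\le\tau_1.$$
*The constants depend on $\sigma,\kappa,p,\rho,\alpha,T,\delta$. Only $C'$ depends on $\tau_1$.*

**Theorem 2.3 (Error law).** *Let $e_\infty=\frac1\pi\arctan(\lambda\tan\pi e_{\rm tea})$ and $\varepsilon\in(0,1/2)$. There is $T_0=O(\log\frac1\varepsilon)$ such that for every fixed $T\ge T_0$, with high probability,*
$$|\mathcal L_{0/1}(f_n)-e_\infty|\le\varepsilon\qquad\text{for all }n\text{ with }T_0\le t_n\le T.$$

**Theorem 2.4 (Inevitability).**

*(a) Suppose $e_{\rm stu}>0$, and either $\lambda=0$ or $\rho=1$. There is a constant $c>0$ such that, with high probability, $\mathcal L_{0/1}(f_n)\le e_{\rm stu}-c$ for some $n$.*

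*(b) Suppose $\lambda>0$. Choose $\rho<1$ with $K(\rho)^2>1-\lambda^2$, take $\kappa$ sufficiently small, and set $p=\kappa$ and $\alpha=\kappa^{-1/2}$. Then $0<e_{\rm stu}<e_{\rm tea}<1/2$. For every fixed $T,\varepsilon>0$, with high probability, $\mathcal L_{0/1}(f_n)\ge e_{\rm stu}-\varepsilon$ for all $t_n\le T$.*

Part (a) supplies conditions of the kind conjectured in [GHL26]. Part (b) shows that their linear conditions, a teacher better than chance and independent errors, do not suffice for GELU networks.

**Proposition 2.5.** *Let $d\ge m^{15}$. Up to $o(1)$, the expected 0/1 loss of any classifier is at least:*

*(a) $e_{\rm tea}$, if it is built from the teacher's weights alone;*

*(b) $\frac1\pi\arccos\sqrt{\kappa/p}$, if it is built from the student's initial weights alone (this equals $e_{\rm stu}$ when $\rho=1$);*

*(c) $\frac1{2\pi}\arccos K(\rho^2)$, if it depends on $x$ only through the student's initial preactivations.*

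To prove Theorem 2.2, we first study gradient flow with orthonormal directions, and then perturb to random directions and SGD. There are three difficulties.

First, a direct Lipschitz estimate loses a factor exponential in a power of $m$. We avoid this by showing that the reference residual $y-\tanh\bar f_t$ is nearly orthogonal to every even function of a few linear forms.

Second, small displacements of all the neurons can add up coherently. First-order Taylor expansion then gives a superlinear Grönwall inequality, which is useful only for short times. The trapezoid rule moves the coherent term into an expression whose sign is fixed by convexity of the loss.

Third, the linear part relaxes $m$ times faster than the rest. We control it by adding the size of the linear residual to the Lyapunov function.

## 3 Outlook

Our results concern a planted ensemble with Gaussian inputs, in which the teacher contains the true neurons. The horizon $T$ is arbitrary but fixed as $m$ grows, so we do not determine when the student leaves the plateau. Nonsmooth activations are not covered, nor are activations such as $\tanh$ that have a nonlinear odd part.

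The regime $m\gtrsim d$ seems especially interesting. We expect the quadratic part of the teacher's error to become visible there. If so, extra width would make the student inherit more of the teacher's mistakes.

## References

- [AS26] R. Awano, T. Suzuki. The mechanism of weak-to-strong generalization: feature elicitation from latent knowledge. arXiv:2605.12908.
- [B+23] C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- [BF26] E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667.
- [BM98] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT 1998.
- [BMZ25] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. Found. Comput. Math., 2025.
- [C09] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.
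- [D+25] Y. Dong et al. Discrepancies are virtue: weak-to-strong generalization through lens of intrinsic dimension. ICML 2025.
- [Daf79] C. Dafermos. The second law of thermodynamics and stability. Arch. Rational Mech. Anal., 1979.
- [GHL26] S. Geng, D. Hansen, J. Li. Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742.
- [M+25] M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML 2025.
- [MH25] B. Moniri, H. Hassani. On the mechanisms of weak-to-strong generalization: a theoretical perspective. arXiv:2505.18346.
- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge, 2012.
- [OP26] D. Oliveira, E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- [OSY25] J. Oh, J. Song, C. Yun. From linear to nonlinear: provable weak-to-strong generalization through feature learning. arXiv:2510.24812.
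- [RNWL25] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- [SS95] D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E, 1995.
- [WCMM26] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- [Y+26] W. Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710.
- [ZBG26] S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.

## A Full Results

The *type* of an index $j$ consists of its class (shared, private or idle), the sign $b_j$, and the initial weight $a_j$. There are at most eight types. In Appendices A.1 and B we work in the *orthonormal model*: the $2m$ vectors $u_j,v_j$ are orthonormal, and each type has frequency within $O(m^{-1/2})$ of its probability. Types of probability zero are absent, so every type that occurs has $\Omega(m)$ members.

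Let $z_j=(u_j\cdot x,v_j\cdot x)$. These are independent standard Gaussian vectors. Call a function *additive* if it has the form $m^{-1/2}\sum_jU_j(z_j)$, where each $U_j$ is centered, satisfies $|\nabla U_j(z)|\lesssim1+|z|$, and depends on $j$ only through its type. The functions $F,f^*,\bar f_t,\tilde f_\tau$ are additive. Moreover, $\|F\|=1$ and $|\psi|=\lambda$, and (3) gives $\gamma(\|\bar f_t\|)=\Gamma+O(m^{-1/2})$.

### A.1 Gradient Flow Analysis

Let $L$ be the population loss, and let $\Xi_t$ solve $\dot\Xi=-m\nabla L(\Xi)$ from the initial student. This flow preserves $|w_j|=1$. Write $f=\theta\cdot x+g$ for the network at time $t$, and $\bar g=g_{\bar\Xi_t}$. Define
$$r=y-\tanh f,\qquad q=\mathbb E[rx],\qquad N=m\,\mathbb E[r\,\nabla_\Xi g_\Xi].$$
Define $\bar r,\bar q,\bar N$ in the same way from $\bar f$ and $\bar\Xi$. If $J$ is the Jacobian of $\theta(\cdot)$ at $\Xi$, then
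$$\dot\Xi=mJ^\top q+N.\tag{5}$$

The following lemma is proved in Appendix B. Its last part says that $\bar\Xi$ nearly follows the even part of the force.

**Lemma A.1.** *The following hold, with (b)–(d) uniform in $t$.*

*(a) $|\mathbb E[yx]-\gamma_0\psi|\lesssim m^{-1/2}$. For additive $\Phi$ with $\|\Phi\|\gtrsim1$, also $\big|\mathbb E[\tanh(\Phi)x]-\gamma(\|\Phi\|)\mathbb E[\Phi x]\big|\lesssim m^{-1/2}$.*

*(b) $|\bar q|\lesssim m^{-1/2}$.*

*(c) If $U$ is an even function of the projection of $x$ onto any subspace of dimension at most three, then $|\mathbb E[\bar rU]|\lesssim\|U\|/\sqrt m$.*

*(d) $|\bar N-\dot{\bar\Xi}|\lesssim1$.*

We also use the following regularity. On the region $|a|\lesssim1$, $\frac12\le|w|\le2$, the first three derivatives of $a\varphi(\hat w\cdot x)$ in unit directions of $(a,w)$ have $L^2$ norm $O(1)$. Each such derivative is even in $x$, and depends only on the projection of $x$ onto the span of $w$ and the directions. The derivatives of $a\hat w$ are bounded too. We write $\partial g_\Xi[W]$ for the derivative in a parameter direction $W=(W_j)_j$.

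**Lemma A.2.** *For every $W$, we have $\|\partial g_{\bar\Xi}[W]\|\lesssim|W|/\sqrt m$.*

*Proof.* Let $W_j^a$ be the $a$-component of $W_j$, and let $W_j'$ be the part of its $w$-component orthogonal to $\bar w_j$. Then
$$\sqrt m\,\partial g_{\bar\Xi}[W]=\sum_jW_j^a\varphi(\bar w_j\cdot x)+\sum_j\bar a_j\varphi'(\bar w_j\cdot x)(W_j'\cdot x).$$
The $\bar w_j$ are orthonormal, so the first sum has orthogonal terms. Since $\mathbb E\varphi'(Z)=0$, terms $i\ne j$ of the second sum have inner product
$$\bar a_i\bar a_j\big(\mathbb E Z\varphi'(Z)\big)^2(W_i'\cdot\bar w_j)(W_j'\cdot\bar w_i).$$
These sum to at most $C\sum_{i,j}(W_i'\cdot\bar w_j)^2\le C|W|^2$. The diagonal terms are $O(|W_j|^2)$. ∎

**Lemma A.3.** *For $t\le T$,*
$$|\Xi_t-\bar\Xi_t|\lesssim1,\qquad\|f_{\Xi_t}-\bar f_t\|\lesssim e^{-cmt}+m^{-1/2}.$$
*For $\tau\le\tau_1$, we have $\|f_{\Xi_{\tau/m}}-\tilde f_\tau\|\le C(\tau_1)m^{-1/2}$.*

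*Proof.* Put $\Delta=\Xi-\bar\Xi$, $D=|\Delta|$ and $R=\sqrt m\,\|r-\bar r\|$. Initially $D=0$. We work until time $T$ or until $D=m^{1/4}$, whichever comes first.

A type-preserving permutation acts both on the neurons and, isometrically, on the pairs $(u_j,v_j)$. This action preserves $L$, the initial point, and $\bar\Xi_t$. By uniqueness it also fixes $\Xi_t$. Hence $|\Delta_j|$ is constant on each type, and
$$|\Delta_j|\lesssim D/\sqrt m\le m^{-1/4}.$$
In particular, the segment from $\bar\Xi$ to $\Xi$ lies in the region of bounded derivatives.

*Step 1: the even part.* Taylor's theorem and Lemma A.2 give
$$\|g-\bar g\|\lesssim\frac{D+D^2}{\sqrt m}\lesssim1,\qquad\|\partial g_\Xi[W]\|\lesssim\frac{(1+D)|W|}{\sqrt m}.\tag{6}$$
Applying Lemma A.1(c) to the second derivative of each neuron gives
$$m\,\big|\mathbb E\,\bar r\,(\partial g_\Xi[W]-\partial g_{\bar\Xi}[W])\big|\lesssim\sum_j|\Delta_j||W_j|\le D|W|.$$
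Together with Lemma A.1(d), this shows that
$$(N-\dot{\bar\Xi})\cdot W=m\,\mathbb E\big[(r-\bar r)\,\partial g_\Xi[W]\big]+O\big((1+D)|W|\big).\tag{7}$$
By (6), it follows that
$$|N-\dot{\bar\Xi}|\lesssim(1+D)(1+R).\tag{8}$$

For $W=\Delta$ we need a better bound. By the trapezoid rule,
$$\big\|\partial g_\Xi[\Delta]+\partial g_{\bar\Xi}[\Delta]-2(g-\bar g)\big\|\lesssim m^{-1/2}\sum_j|\Delta_j|^3\lesssim D^3/m\le D/\sqrt m.$$
Lemma A.2 then gives $\|\partial g_\Xi[\Delta]-2(g-\bar g)\|\lesssim D/\sqrt m$. Since $\tanh$ is increasing and 1-Lipschitz, $\mathbb E[(r-\bar r)(f-\bar f)]\le-\|r-\bar r\|^2$. Substituting $g-\bar g=(f-\bar f)-(\theta-\bar\theta)\cdot x$ into (7), we obtain
$$(N-\dot{\bar\Xi})\cdot\Delta\le-2R^2+2m|q-\bar q||\theta-\bar\theta|+C(D+D^2+RD).\tag{9}$$

If $\lambda=0$, then $J=0$ and $\theta=\bar\theta=0$. So $\frac d{dt}D^2\le C(1+D^2)$, and $D\lesssim1$ by Grönwall's inequality. The lemma follows from (6) and the bound $\|\bar g_t-g_0\|\lesssim t$. From now on assume $\lambda>0$.

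*Step 2: the linear part.* The pointwise loss is at least $|f|-yf$, so
$$L(\Xi)\ge\big(\gamma_0-|\mathbb E yx|\big)|\theta|-2\|g\|.$$
The loss is nonincreasing, and $|\mathbb Eyx|=\gamma_0\lambda+o(1)$ with $\lambda<1$. Hence $|\theta|\lesssim1$ and $\|f\|\lesssim1$.

For any function $h$ with $\|h\|\lesssim1$, we have
$$cI\preceq\mathbb E[\operatorname{sech}^2(h)xx^\top]\preceq I.\tag{10}$$
Indeed, for a unit vector $v$ and a large constant $M$, Cauchy–Schwarz and Chebyshev give $\mathbb E[(v\cdot x)^2\mathbf 1_{|h|>M}]\le\sqrt3\|h\|/M\le\frac12$.

Now write $\bar q-q=\mathbb E[(\tanh f-\tanh\bar f)x]$ as an integral along the segment from $\bar f$ to $f$. By (10), (6) and Lemma A.1(b),
$$|\theta-\bar\theta|\lesssim|q-\bar q|+\|g-\bar g\|\lesssim|q|+(1+D^2)/\sqrt m.\tag{11}$$
Since $|q|\le2$ and $D^2\le\sqrt m$, this yields $m|q-\bar q||\theta-\bar\theta|\lesssim m|q|+1+D^2$. Also $|\theta(\bar\Xi)|\lesssim1$ by orthonormality, so Taylor's theorem gives
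$$|J\Delta|\le|\theta(\Xi)-\theta(\bar\Xi)|+CD^2/\sqrt m\lesssim1.$$
Combining these bounds with (5) and (9),
$$\tfrac12\tfrac d{dt}D^2\le-R^2+C\big(m|q|+1+D^2\big).\tag{12}$$

*Step 3: relaxation of $q$.* With $H=\mathbb E[\operatorname{sech}^2(f)xx^\top]$, we have
$$\dot q=-H\dot\theta-\mathbb E[\operatorname{sech}^2(f)\,\dot g\,x],\qquad\dot\theta=mJJ^\top q+JN.$$
Since $\|\sum_jw_jw_j^\top\|_{\rm op}\le(1+D)^2$, in operator norm
$$JJ^\top=\frac{\lambda^2}m\sum_j\big(a_j^2I+(1-a_j^2)w_jw_j^\top\big)=\frac{\lambda^2}m\Big(\sum_ja_j^2\Big)I+O(m^{-1/2}).\tag{13}$$
The scalar in (13) is bounded above and below by positive constants, by Lemma 2.1.

Let $\bar J$ be the Jacobian of $\theta(\cdot)$ at $\bar\Xi$. Then $\|J-\bar J\|_{\rm op}\lesssim D/\sqrt m$ and $|\dot{\bar\Xi}|\lesssim\sqrt m$. Also $|\bar J\dot{\bar\Xi}|\lesssim1$, because its $m$ terms have size $O(m^{-1/2})$ and lie in orthogonal planes. With (8), this gives
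$$|JN|\lesssim(1+D)(1+R).$$
By (5), (6) and (8),
$$\|\dot g\|\lesssim\frac{1+D}{\sqrt m}\Big(m|q|+\sqrt m+(1+D)(1+R)\Big)\lesssim m^{3/4}|q|+(1+D)(1+R).$$
Using (10) and (13), we conclude that for large $m$ and almost every $t$,
$$\tfrac d{dt}|q|\le-cm|q|+C(1+D)(1+R).\tag{14}$$

*Step 4: closing the estimate.* Let $\mathcal V=D^2/2+M|q|$. Choose the constant $M$ so large that (14) cancels the term $Cm|q|$ in (12). Then
$$\dot{\mathcal V}\le-R^2+C(1+D^2)+C(1+D)(1+R)\le C(1+\mathcal V).$$
Since $\mathcal V(0)\le2M$, we get $D\lesssim1$. So for large $m$ the threshold $m^{1/4}$ is never reached.

Now (6) and (11) give $\|f-\bar f\|\lesssim|q|+m^{-1/2}$, and hence $R\lesssim\sqrt m|q|+1$. Returning to (14), we find $|q|\lesssim e^{-cmt}+1/m$. This proves the first claim.

*Step 5: the fast phase.* Let $t=\tau/m$ with $\tau\le\tau_1$. Each $a_j$ is within $O(m^{-1/2})$ of its initial value, and $\|g-g_0\|\lesssim m^{-1/2}$. Since $R\le2\sqrt m$, we have $|JN|\lesssim\sqrt m$. So (13) gives
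$$\frac{d\theta}{d\tau}=\mu Q(\theta)+O(m^{-1/2}),\qquad Q(\vartheta)=\mathbb E\big[(y-\tanh(\vartheta\cdot x+g_0))x\big].$$
By Lemma A.1(a) and (2), the vector $X\theta_0+Y\psi$ satisfies the same equation with the same initial value. The map $Q$ is 1-Lipschitz, so Grönwall's inequality finishes the proof. ∎

### A.2 Stochastic Analysis

*Proof of Theorem 2.2.* Let $U$ be the matrix with columns $u_j,v_j$. Then $\mathbb E\|U^\top U-I\|_F^2\le4m^2/d$. So with probability at least $1-\delta/2$, the type frequencies are as required in the orthonormal model and $\|U^\top U-I\|_F\lesssim m^{-13/2}$.

On this event, replacing $U$ by $U(U^\top U)^{-1/2}$ produces an orthonormal model. The replacement changes the initial parameters, and the functions $F,f^*,\bar f,\tilde f$, by $O(m^{-13/2})$. Write $F^\circ,y^\circ,L^\circ$ for the teacher, labels and loss of this model, and $\Xi_t$ for its gradient flow.

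*The labels barely change.* There is an interval on which $|\sigma'|\ge c$. In the orthonormal model, some $u_j\cdot x$ lies in this interval, except with probability $e^{-cm}$. Condition on the first such index and on all other coordinates. Then $F^\circ$ has density $O(\sqrt m)$. Therefore
$$\mathbb P[y\ne y^\circ]\le\mathbb P\big[|F^\circ|\le m^{-9/2}\big]+m^9\|F-F^\circ\|^2\lesssim m^{-4}.$$
On the region of bounded derivatives, $\|\partial f_\Xi[W]\|\lesssim|W|$. Hence $|\nabla L-\nabla L^\circ|\lesssim m^{-2}$ there, and $|\nabla L^\circ|$ and $\|\nabla^2L^\circ\|_{\rm op}$ are $O(1)$.

*The loss is almost convex near the flow.* Let $|\Xi'-\Xi_t|\le m^{-1/2}$ and $r'=y^\circ-\tanh f_{\Xi'}$. Dropping a nonnegative term,
$$\nabla^2L^\circ(\Xi')[W,W]\ge-\mathbb E\big[r'\,\partial^2f_{\Xi'}[W,W]\big].$$
Neuron $j$ contributes two terms to $\partial^2f_{\Xi'}[W,W]$: a linear function, and an even function of two linear forms. Each has norm $O(|W_j|^2/\sqrt m)$. Lemma A.1(b,c) bounds their correlation with $\bar r$, and Lemma A.3 gives $\|r'-\bar r\|\lesssim m^{-1/2}+e^{-cmt}$. Thus
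$$\nabla^2L^\circ(\Xi')\succeq-\frac{\Lambda(t)}mI,\qquad\Lambda(t)=C\big(1+\sqrt m\,e^{-cmt}\big).$$
Put $h=\eta/m$. The map $\Xi'\mapsto\Xi'-\eta\nabla L^\circ(\Xi')$ is then $(1+h\Lambda(t))$-Lipschitz on this ball. Also $\sum_{t_n\le T}h\Lambda(t_n)\lesssim1$.

*SGD stays in the ball.* Let $E_n$ be the difference between the $n$-th iterate and $\Xi_{t_n}$. In one step, discretization and the change of labels contribute $O(\eta^2+\eta m^{-2})=O(h/m)$. The sampling noise is conditionally centered. Since $\mathbb E|\nabla_\Xi f_\Xi|^2\lesssim d$, its second moment is $O(\eta^2d/B)=O(h/m^2)$. So while $|E_n|\le m^{-1/2}$,
$$\mathbb E\big[|E_{n+1}|^2\mid E_n\big]\le\big(1+Ch\Lambda(t_n)\big)|E_n|^2+Ch/m^2.$$
Stop the process when it first leaves the ball. At the last step, the stopped error has second moment $O(m^{-2})$. By Markov's inequality, the process leaves the ball with probability $O(1/m)$. Otherwise $\|f_n-f_{\Xi_{t_n}}\|\lesssim m^{-1/2}$ for all $t_n\le T$, and Lemma A.3 applies. ∎

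### A.3 Bounds on the 0/1 Loss

Let $\Phi$ be additive with $\|\Phi\|\gtrsim1$. By the central limit theorem, $(\Phi,f^*)$ is asymptotically Gaussian. If $\|f-\Phi\|\le\beta$, then $f$ and $\Phi$ differ in sign with probability at most $\mathbb P[|\Phi|\le\beta^{2/3}]+\beta^{2/3}$. With $\cos$ denoting cosine similarity in $L^2$, it follows that
$$\mathcal L_{0/1}(f)=\tfrac1\pi\arccos\big(\cos(\Phi,f^*)\big)+O(\beta^{2/3})+o(1).\tag{15}$$
The $o(1)$ is uniform in $\Phi$, since the summands have bounded third moments.

*Proof of Theorem 2.3.* In the orthonormal model, $\operatorname{Lin}(F-f^*)$ is orthogonal to $f^*$. Their squared norms tend to $\lambda^2(1-\kappa)$ and $\kappa$. So in the limit, the angle between $f^*+\operatorname{Lin}(F-f^*)$ and $f^*$ has tangent
$$\lambda\sqrt{(1-\kappa)/\kappa}=\lambda\tan(\pi e_{\rm tea}).$$
By Lemma 2.1, the angle between $\bar f_t$ and $f^*$ is $\pi e_\infty+O(e^{-ct})+o(1)$, with constants independent of $T$. Choose $T_0>0$ so that the middle term is at most $\varepsilon$ for $t\ge T_0$. On $[T_0,T]$, Theorem 2.2 gives $\|f_n-\bar f_{t_n}\|\to0$, and (15) concludes the proof. ∎

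*Proof of Theorem 2.4.* As $m\to\infty$, $\cos(\tilde f_\tau,f^*)$ tends to
$$\Psi(\tau)=\frac{\sqrt\kappa\,\big(\alpha k(\rho)+\lambda^2(\alpha\rho X+Y)\big)}{s},\qquad\Psi(0)=\cos(\pi e_{\rm stu}).$$

(a) If $\lambda=0$, apply Theorem 2.3. Otherwise $\rho=1$, and $e_{\rm stu}>0$ means $p>\kappa$. At $\tau=0$,
$$(\log\Psi)'=\frac{\lambda^2(\alpha X'+Y')}\alpha-\frac{\lambda^2(p\alpha^2X'+\kappa\alpha Y')}{p\alpha^2}=\frac{\lambda^2\mu\gamma_0}\alpha\Big(1-\frac\kappa p\Big)>0.$$
The cancellation of $X'$ is the one found in [GHL26]. So $\Psi(\tau_0)>\Psi(0)$ for some fixed $\tau_0>0$. Apply Theorem 2.2 and (15) at $n=\lfloor\tau_0/\eta\rfloor$.

(b) Here $\cos(\pi e_{\rm stu})=K(\rho)$. Since $k(\rho)\le\rho^2k(1)$, we have $K(\rho)<\rho<1$. The stated ordering of the errors holds once $\sqrt\kappa<K(\rho)$.

In the fast phase, $0<X\le1$ and $Y\ge0$, and
$$s^2=\lambda^2(X^2+2\sqrt\kappa\rho XY+Y^2)+1-\lambda^2.$$
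So $\lambda Y\le s\le1+\lambda Y$, and $\gamma(s)Y\ge\zeta(\lambda Y)Y/(1+\lambda Y)$. This lower bound tends to $\gamma_0/\lambda>\gamma_0$ as $Y\to\infty$. By (2), $Y$ is therefore bounded, and $\gamma_0/\gamma(s)\le M$ for a constant $M$ that depends only on $\sigma$.

The quantity $P=M(1-X)-Y$ starts at zero and satisfies $P'\ge-\mu\gamma(s)P$. Hence $Y\le M(1-X)$. Put $\xi=\lambda^2(1-X)$. Jensen's inequality gives $s\ge1-\xi$, so
$$\Psi(\tau)\le\frac{K(\rho)-(\rho-M\sqrt\kappa)\,\xi}{1-\xi}\le K(\rho)$$
for all $\tau$, provided $M\sqrt\kappa\le\rho-K(\rho)$.

In the slow phase, (3) gives $\omega/s\le\sqrt{1-\lambda^2}$. The linear part of $\bar f_t$ is a multiple of $\psi\cdot x$, whose cosine with $f^*$ tends to $\lambda\sqrt\kappa$. Thus
$$\cos(\bar f_t,f^*)\le\sqrt\kappa+\sqrt{1-\lambda^2}+o(1),$$
which is below $K(\rho)$ for small $\kappa$.

Finally, choose $\tau_1$ so large that $\beta=Ce^{-c\tau_1}$ contributes at most $\varepsilon/2$ in (15). Use the second bound of Theorem 2.2 for $n\eta\le\tau_1$, and the first bound afterwards. ∎

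## B Approximate Gaussianity

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and define
$$[G,\Phi]=\nabla G\cdot\int_0^\infty e^{-t}P_t\nabla\Phi\,dt.$$
We use two standard facts [NP12, Chapters 2 and 3].

- If $G$ and $\Phi$ have square-integrable gradients, then $\operatorname{Cov}(G,\Phi)$ is the expectation of $[G,\Phi]$.
- If $\chi$ is bounded and $s\asymp1$, then Stein's equation $s^2h'(z)-zh(z)=\chi(z)-\mathbb E\chi(sZ)$ has a unique bounded solution, and $|h|,|h'|\lesssim\sup|\chi|$.

**Lemma B.1.** *Let $\Phi,G,V$ be additive with $s=\|\Phi\|\gtrsim1$. Let $\chi$ satisfy $|\chi|\lesssim1$ and have at most one discontinuity. Then, up to errors $O(m^{-1/2})$:*

*(i) $\mathbb E\chi(\Phi)=\mathbb E\chi(sZ)$;*

*(ii) $\mathbb E\chi(\Phi)G=s^{-1}\,\mathbb E[Z\chi(sZ)]\;\mathbb E\,\Phi G$;*

*(iii) $\mathbb E\chi(\Phi)GV=0$, if $\chi$ is odd away from zero.*

*Part (i) also holds for any centered $\Phi$ with $s\gtrsim1$, $|\nabla\Phi|\lesssim1$ and $\|\nabla^2\Phi\|_{\rm op}\lesssim m^{-1/2}$.*

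*Proof.* Additive functions have bounded $L^4$ norms. The bracket of two additive functions is an average of $m$ independent variables of bounded variance, so its standard deviation is $O(m^{-1/2})$. Under the alternative hypothesis, $[\Phi,\Phi]$ is $O(m^{-1/2})$-Lipschitz, and the Poincaré inequality gives the same bound.

For $U\in\{1,G,GV\}$, apply the covariance identity to $Uh(\Phi)$ and $\Phi$. This gives
$$\mathbb E\,U\big(\chi(\Phi)-\mathbb E\chi(sZ)\big)=\mathbb E\,Uh'(\Phi)\big(s^2-[\Phi,\Phi]\big)-\mathbb E\,h(\Phi)[U,\Phi].$$
At a discontinuity of $\chi$ we define $h'$ by Stein's equation. The chain rule remains valid because $\nabla\Phi=0$ almost everywhere on any level set of $\Phi$. The first term on the right is $O(m^{-1/2})$.

Taking $U=1$ proves (i).

For $U=G$, replace $[G,\Phi]$ by its mean and apply (i) to $h$. The second term becomes $-\mathbb Eh(sZ)\,\mathbb E\,\Phi G$. Multiplying Stein's equation at $sZ$ by $Z$ and integrating by parts gives $\mathbb E[Z\chi(sZ)]=-s\,\mathbb Eh(sZ)$. This proves (ii).

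For $U=GV$, the product rule turns the second term into
$$-\mathbb E\,\Phi G\cdot\mathbb E\,h(\Phi)V-\mathbb E\,\Phi V\cdot\mathbb E\,h(\Phi)G+O(m^{-1/2}).$$
If $\chi$ is odd, then $h$ is even, so $\mathbb E[Zh(sZ)]=0$. Applying (ii) to $h$ proves (iii). ∎

### B.1 Proof of Lemma A.1

Let $U$ be a centered function on $\mathbb R^2$ with $|\nabla U(z)|\lesssim1+|z|$. Apply Lemma B.1(ii) with $G=m^{-1/2}\sum U(z_j)$, where the sum runs over one type. By symmetry, its $\Omega(m)$ terms contribute equally. So for each $j$,
$$\mathbb E\,\chi(\Phi)U(z_j)=s^{-1}\,\mathbb E[Z\chi(sZ)]\;\mathbb E\,\Phi U(z_j)+O(1/m).\tag{16}$$
The coefficient equals $\gamma_0$ for $\operatorname{sgn}F$, and $\gamma(s)$ for $\tanh\Phi$.

**Parts (a) and (b).** Apply (16) to each of the $2m$ coordinates of $(z_j)_j$. All other coordinates of $x$ are independent of $\Phi$ and contribute zero. This proves (a). Part (b) follows because $\Gamma\bar\theta=\gamma_0\psi$.

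**Part (c).** Let $(\chi,\Phi)$ be $(\operatorname{sgn},F)$ or $(\tanh,\bar f)$. By orthonormality, $|\nabla\Phi|\lesssim1$ and $\|\nabla^2\Phi\|_{\rm op}\lesssim m^{-1/2}$.

Write $x=z+x'$, where $z$ is the projection onto the given subspace. Put $v=\mathbb E\nabla\Phi(x')$ and $\epsilon_z=(1+|z|^2)/\sqrt m$. Taylor's theorem, together with the Poincaré inequality for $z\cdot\nabla\Phi(x')$, gives
$$\|\Phi(z+x')-\Phi(x')-v\cdot z\|_{L^2(x')}\lesssim\epsilon_z.$$
Averaging over $z$ shows that $\mathbb E\Phi(x')=O(m^{-1/2})$. It also shows that $\Phi(x')$ has standard deviation $s_0\gtrsim1$, because $\Phi$ is at distance $\Omega(1)$ from the affine functions.

So conditionally on $z$, the variable $\Phi$ has mean $v\cdot z+O(\epsilon_z)$ and standard deviation $s_0+O(\epsilon_z)$. Suppose $\epsilon_z$ is below a small constant. Then Lemma B.1(i), applied conditionally to a translate of $\chi$, gives
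$$\mathbb E[\chi(\Phi)\mid z]=\mathbb E_Z\,\chi(v\cdot z+s_0Z)+O(\epsilon_z).$$
For larger $\epsilon_z$ this holds trivially. The main term is odd in $z$, so it is orthogonal to $U$. Cauchy–Schwarz bounds the remainder by $O(\|U\|/\sqrt m)$.

**Part (d).** The linear parts of $\gamma_0F$ and $\Gamma\bar f$ cancel, so
$$\gamma_0F-\Gamma\bar f=m^{-1/2}\sum_je_j,\qquad e_j=\gamma_0b_j\varphi(u_j\cdot x)-\Gamma\bar a_j\varphi(\bar w_j\cdot x).$$
The gradient of $a\varphi(\hat w\cdot x)$ at $(\bar a_j,\bar w_j)$ is
$$G_j=\Big(\varphi(\bar w_j\cdot x),\ \ \bar a_j\varphi'(\bar w_j\cdot x)(I-\bar w_j\bar w_j^\top)x\Big).$$
By definition, $\bar N_j=\sqrt m\,\mathbb E[\bar rG_j]$. With $c_j=u_j\cdot\bar w_j$, we compute
$$\mathbb E[e_jG_j]=\Big(\gamma_0b_jk(c_j)-\Gamma k(1)\bar a_j,\ \ \gamma_0\bar a_jb_jk'(c_j)(u_j-c_j\bar w_j)\Big).$$
This equals $\dot{\bar\Xi}_j$, by (4) and the identities $k(0)=k'(0)=0$. We compare it with $\bar N_j$ coordinate by coordinate.

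For the $a$-coordinate and the coordinates in $\operatorname{span}(u_j,v_j)$, (16) shows that the difference is $O(m^{-1/2})$. Over all $j$ there are $O(m)$ such coordinates.

Next consider the coordinate $z_{i,\ell}$ with $i\ne j$, where $\dot{\bar\Xi}_j$ vanishes. The number $\nu=\mathbb E[\bar r\,\varphi'(\bar w_j\cdot x)z_{i,\ell}]$ depends only on $\ell$ and the types of $i$ and $j$. Take $G=m^{-1/2}\sum_j\varphi'(\bar w_j\cdot x)$ and $V=m^{-1/2}\sum_iz_{i,\ell}$, summed over these two types. Lemma B.1(iii) gives $\mathbb E[\bar rGV]=O(m^{-1/2})$. The terms with $i=j$ contribute $O(m^{-1/2})$ by part (c). The other $\Omega(m^2)$ terms contribute $\nu/m$ each. So $\nu=O(m^{-3/2})$, and this coordinate of $\bar N_j$ is $O(1/m)$. There are $O(m^2)$ such coordinates.

All remaining coordinates vanish by independence. Summing squares proves (d). ∎

## C Additional Computations

### C.1 Proof of Lemma 2.1

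While $A>0$, the overlap $\rho_t$ is nondecreasing and stays in $[\rho,1]$. Since $\Gamma k(1)\le1$, we have $\dot A\ge\gamma_0k(\rho)-A$. Hence $A\ge\min\{\alpha,\gamma_0k(\rho)\}>0$. Also $0<S\le\alpha$.

By (3), $\omega\Gamma(\omega)=\sqrt{\zeta(s)^2-\gamma_0^2\lambda^2}$. As a function of $\omega$, this increases from $0$ to $\gamma_0\sqrt{k(1)}$ with positive derivative. So as $A\to\infty$, uniformly over $S\in[0,\alpha]$, we have $\Gamma A\to\gamma_0/\sqrt\kappa>\gamma_0$. Thus $\dot A<0$ for large $A$. This proves the bounds on $A,\omega,\Gamma$, and global existence.

Since $k'(\rho_t)\ge k'(\rho)>0$, equation (4) now shows that $S$ and $1-\rho_t$ decay exponentially. Therefore
$$\dot A=k(1)\Big(\gamma_0-A\,\Gamma\big(A\sqrt{\kappa k(1)}\big)\Big)+O(e^{-ct}).$$
The main term has strictly negative derivative in $A$ and a unique zero $A_\infty$. So $A\to A_\infty$ exponentially, and at the limit $\gamma_0/\Gamma=A_\infty$. ∎

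### C.2 Proof of Proposition 2.5

(a) Condition on the teacher's weights and on $x$, and put $X_j=b_j\sigma(u_j\cdot x)$. Then $f^*=m^{-1/2}\sum_jI_jX_j$, where the $I_j$ are independent Bernoulli$(\kappa)$ variables. Over the weights and $x$, the average $m^{-1}\sum_jX_j^2$ tends to one in probability, $m^{-1}\sum_j|X_j|^3$ is bounded in probability, and $F(x)$ tends in law to $Z$.

By the Berry–Esseen theorem, the conditional law of $f^*$ approaches $\mathcal N\big(\kappa F(x),\kappa(1-\kappa)\big)$. So predicting $\operatorname{sgn}F(x)$ is optimal up to $o(1)$, and its loss tends to $e_{\rm tea}$.

(b) The claim is trivial if $p=\kappa$. Otherwise, reveal an extra vector $u_j'$ for each index that is not idle. For shared $j$, take $u_j'=u_j$. For private $j$, draw $u_j'$ from the conditional law that $u_j$ would have given $w_j$ if $j$ were shared.

The triple $(a_j,w_j,u_j')$ has the same law in both cases. So given everything revealed, these indices are shared independently with probability $\kappa/p$. The argument of (a) now applies, with $\kappa/p$ in place of $\kappa$.

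(c) Obtain $x'$ from $x$ by resampling the component orthogonal to the student's initial directions. The classifier takes the same value at $x$ and $x'$. So twice its loss is at least $\mathbb P[\operatorname{sgn}f^*(x)\ne\operatorname{sgn}f^*(x')]$.

In the orthonormal model, the pairs $(u_j\cdot x,u_j\cdot x')$ for shared $j$ are independent, and each has correlation $\rho^2$. By the central limit theorem, the probability tends to $\frac1\pi\arccos K(\rho^2)$. With high probability, passing to the actual directions moves each $u_j$, and the projection in operator norm, by $O(m^{-6})$. This changes $f^*(x)$ and $f^*(x')$ by $o(1)$ in $L^2$, so the limit is the same. ∎
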